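\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Federated Learning\\
via Indirect Server-Client Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) can run without a communication infrastructure if
mobile transporters carry models between the server and the clients. Bian, Shen
and Xu proposed such a framework, called FedEx, and bounded its convergence on
non-convex problems in terms of the mean of the squared round-trip times. In
this paper, we give a short, self-contained proof of their theorem. Apart from
the usual descent inequality, it consists of one count of stochastic gradients
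and the expansion of one square. It controls the server's model directly, with
no intermediate convergence bound to be transferred and no condition on the
learning rate. The shorter argument also proves more: every constant is at
least halved, and the mean of the squared round-trip times is replaced by the
square of their mean.
\end{abstract}

\section{Introduction}
Federated Learning (FL) lets many clients train one model while keeping their
data to themselves. Its basic algorithms, local stochastic gradient descent
(SGD) \cite{stich} and FedAvg \cite{mcmahan}, save communication by taking
several local steps between exchanges with a server. The FedEx framework of
Bian, Shen and Xu \cite{fedex,long,journal} extends them to clients that cannot
reach the server at all. There, $N$ clients are served by $K$ mobile
transporters, and transporter $k$ visits $R_k$ clients on a tour with
round-trip time (RTT) $\Delta_k$. The main result \cite[Theorem~1]{fedex} states
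that, for a learning rate $0<\eta\le 1/L$, the server's models $x^t$ satisfy
\begin{align}
\frac1T\sum_{t=0}^{T-1}&\E\|\nabla f(x^t)\|^2
\le \frac{4}{\eta T}(f(x^0)-f^*)\nonumber\\
&+\frac{44\eta^2G^2L^2}{N}\sum_{k=1}^K R_k\Delta_k^2+\frac{2L\eta\sigma^2}{N},
\label{eq:old}
\end{align}
where $L$, $G$ and $\sigma$ are the smoothness, gradient and noise constants of
Section~\ref{sec:assumptions}.

Bounds of this type are usually obtained from a \emph{virtual sequence} $v^t$
that absorbs every gradient without delay. We use this device too. It comes
from perturbed iterate analysis \cite{mania} and has been applied to synchronous
and asynchronous local SGD \cite{stich,yu,avdiukhin}. The established route to
\eqref{eq:old} has three stages. First, two mean-square estimates, with
constants $4$ and $18$, compare $v^t$ with the server's model and with the
clients' models \cite[Lemma~1]{fedex}. Second, the argument of Yu, Yang and Zhu
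\cite{yu}, which needs $\eta\le1/L$, bounds the gradients at $v^t$. Third, that
bound is transferred to $x^t$ at the price of a factor of two, which gives
$44=2(18+4)$.\footnote{No proof is printed in \cite{fedex}. The extended version
restates the lemma and the theorem \cite[Lemma~2, Theorem~2]{long} and defers
their proofs to appendices. Our outline is reconstructed from these statements
and their constants. We have not compared it with those appendices or with the
full text of \cite{journal}.}

For SGD with delayed or compressed updates, the error-feedback analyses
\cite{karimireddy,ef} avoid such a transfer by tracking the loss at the virtual
model and the gradient at the real one. We borrow this viewpoint. In that
setting the stochastic gradients are drawn at the real model, whereas in FedEx
they are drawn at $N$ local models, for $N$ different losses.

In this paper, we show that one elementary inequality covers this situation.
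Apart from noise, the decrease of $f(v^t)$ guaranteed by smoothness is a single
inner product, curvature term included. Both of its factors are close to
$\nabla f(x^t)$, so it controls $\|\nabla f(x^t)\|^2$. Our contributions are as
follows.
\begin{itemize}
\item We prove \eqref{eq:old} with one distance estimate in place of two. The
estimate counts the gradients along one path, and the count telescopes. The
convergence bound for $v^t$, the transfer to $x^t$ and the restriction on
$\eta$ all disappear.
\item The same lines lower the constants $(4,44,2)$ to $(2,16,1)$. They
therefore also give the sharper bound that \cite[Remark~2]{fedex} states only
for synchronized transporters.
\item The delays enter our bound only through the mean RTT. Dependence on an
average delay or on the number of gradients in flight is known for asynchronous
SGD without local steps \cite{koloskova,mishchenko}. For FedEx it yields a route
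design objective that is linear in the RTTs.
\end{itemize}

\section{Problem Formulation}
A server and $N$ clients seek to minimize
\begin{align}
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\E_{\zeta_i}[F_i(x,\zeta_i)],
\end{align}
over $x\in\mathbb{R}^d$, where $\zeta_i$ is a mini-batch of the data of client
$i$. The losses need not be convex, and the data distributions may differ. The
initial model $x^0$ is fixed, and $f^*=\inf f$ is finite.

The clients are partitioned into sets $\mathcal R_1,\dots,\mathcal R_K$ of sizes
$R_1,\dots,R_K$, one for each transporter. Time is measured in slots of one SGD
step, and each RTT $\Delta_k$ is a positive integer. We write $\delta_i=\Delta_k$
for $i\in\mathcal R_k$ and denote the mean RTT by
\begin{align}
\bar\Delta=\frac1N\sum_{i=1}^N\delta_i=\frac1N\sum_{k=1}^K R_k\Delta_k .
\end{align}

\section{FedEx: FL via Model Express Delivery}
We recall the two algorithms of \cite{fedex}.

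\subsection{FedEx-Sync}
All transporters leave the server at the multiples of $\Delta=\max_k\Delta_k$. A
transporter that leaves at time $r$ hands the global model $x^r$ to each of its
clients. Starting from $x^r$, the client takes $\Delta$ SGD steps with learning
rate $\eta$. Its cumulative local update (CLU) is $\eta$ times the sum of the
stochastic gradients used. The CLU is picked up on the following tour and
arrives at time $r+2\Delta$, when the server subtracts $1/N$ times the CLU from
the global model.

\subsection{FedEx-Async}
The transporters do not wait for one another. Transporter $k$ and its clients
follow the rules above with $\Delta_k$ in place of $\Delta$. Setting every
$\Delta_k$ equal to $\Delta$ gives back FedEx-Sync, so it suffices to analyze
FedEx-Async.

\section{Convergence Analysis}

\subsection{Aligning Client Training}
We align the clients as in \cite{fedex}, which amounts to a choice of labels.
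Number the SGD steps of each client $0,1,2,\dots$ in the order in which it takes
them. Let $x_i^s$ be the point at which client $i$ takes step $s$, and let
$g_i^s=\nabla F_i(x_i^s,\zeta_i^s)$. The steps that start from $x^r$ then have
the numbers $r,\dots,r+\delta_i-1$, and hence
\begin{align}
x_i^t&=x^{r_i(t)}-\eta\sum_{s=r_i(t)}^{t-1}g_i^s,\label{eq:local}\\
x^t&=x^0-\frac\eta N\sum_{j=1}^N\sum_{s=0}^{n_j(t)-1}g_j^s.\label{eq:real}
\end{align}
Here $r_i(t)=\delta_i\lfloor t/\delta_i\rfloor$ is the start of the current
round, and $n_j(t)=\max\{r_j(t)-\delta_j,0\}$ is the number of gradients of
client $j$ delivered by time $t$. Each $n_j$ is nondecreasing, and
\begin{align}
0\le t-r_i(t)\le\delta_i-1,\qquad 0\le t-n_j(t)\le2\delta_j.\label{eq:delay}
\end{align}

\subsection{Assumptions}\label{sec:assumptions}
The assumptions are those of \cite{fedex}. They hold for every client $i$ and
all $x,y\in\mathbb R^d$.
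\begin{assumption}[Lipschitz Smoothness]\label{a:smooth}
$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\end{assumption}
\begin{assumption}[Unbiased Local Gradient Estimate]
$\E_\zeta\nabla F_i(x,\zeta)=\nabla f_i(x)$.
\end{assumption}
\begin{assumption}[Bounded Gradient]
$\E_\zeta\|\nabla F_i(x,\zeta)\|^2\le G^2$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{a:var}
$\E_\zeta\|\nabla F_i(x,\zeta)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

As usual, the mini-batches are drawn independently. Let $\mathcal F_t$ be
generated by all $\zeta_j^s$ with $s<t$. By \eqref{eq:local}--\eqref{eq:delay}
and induction, $x^t$ and all $x_i^t$ are $\mathcal F_t$-measurable. Given
$\mathcal F_t$, the vectors $g_1^t,\dots,g_N^t$ are therefore independent, with
means $\nabla f_i(x_i^t)$, variances at most $\sigma^2$ and second moments at
most $G^2$.

The only result we quote is the descent inequality
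\cite[Lemma~1.2.3]{nesterov}: since $\nabla f$ is $L$-Lipschitz,
\begin{align}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2.\label{eq:smooth}
\end{align}
All models are square integrable and $f$ grows at most quadratically, so every
expectation below is finite.

\subsection{Convergence Bound}
The virtual sequence is
\begin{align}
v^t=x^0-\frac\eta N\sum_{j=1}^N\sum_{s=0}^{t-1}g_j^s.\label{eq:virtual}
\end{align}
For a random vector $Z$ we use the norm $|Z|=(\E\|Z\|^2)^{1/2}$. By the triangle
inequality, a sum of $m$ of the gradients $g_j^s$ has norm at most $mG$.
Distances between models can thus be bounded by counting.

\begin{lemma}\label{lem}
For every client $i$ and every $t\ge0$,
\begin{align}
|x_i^t-x^t|+|x^t-v^t|\le2\eta G(\delta_i-1+\bar\Delta).
\end{align}
\end{lemma}
\begin{proof}
Put $r=r_i(t)$ and $n=\frac1N\sum_j n_j$. Count the gradients on each leg of the
path $x_i^t\to x^r\to x^t\to v^t$, using \eqref{eq:local}, \eqref{eq:real} and
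\eqref{eq:virtual}. The left side is at most $\eta G$ times
\begin{align*}
&(t-r)+\big(n(t)-n(r)\big)+\big(t-n(t)\big)\\
&\qquad=2(t-r)+\big(r-n(r)\big)\le2(\delta_i-1)+2\bar\Delta,
\end{align*}
where the last step is \eqref{eq:delay}.
\end{proof}

\begin{theorem}\label{thm}
Under Assumptions \ref{a:smooth}--\ref{a:var}, for every $\eta>0$ and $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x^t)\|^2
\le{}&\frac{2}{\eta T}(f(x^0)-f^*)\nonumber\\
&+16\eta^2G^2L^2\bar\Delta^2+\frac{L\eta\sigma^2}{N}.\label{eq:new}
\end{align}
In particular, \eqref{eq:old} holds.
\end{theorem}
\begin{proof}
Fix $t$, write $a=\nabla f(x^t)$, and set
\begin{align*}
h=\frac1N\sum_{i=1}^N\nabla f_i(x_i^t),\qquad b=\nabla f(v^t)-\frac{L\eta}2h.
\end{align*}
Given $\mathcal F_t$, the increment $v^{t+1}-v^t$ has mean $-\eta h$ and variance
at most $\eta^2\sigma^2/N$. So \eqref{eq:smooth} gives
\begin{align}
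&\E[f(v^t)-f(v^{t+1})]\nonumber\\
&\quad\ge\eta\,\E\langle\nabla f(v^t),h\rangle
-\frac{L\eta^2}2\Big(|h|^2+\frac{\sigma^2}N\Big)\nonumber\\
&\quad=\eta\,\E\langle b,h\rangle-\frac{L\eta^2\sigma^2}{2N}.\label{eq:descent}
\end{align}
Both $h$ and $b$ are close to $a$. Indeed, by Assumption~\ref{a:smooth},
Lemma~\ref{lem} and $|h|\le G$,
\begin{align}
&|h-a|+|a-b|\nonumber\\
&\quad\le\frac LN\sum_{i=1}^N\big(|x_i^t-x^t|+|x^t-v^t|\big)+\frac{L\eta}2|h|
\nonumber\\
&\quad\le\eta GL\big(4\bar\Delta-2+\tfrac12\big)\le4\eta GL\bar\Delta.
\label{eq:close}
\end{align}
Expanding the square in $|b+h-a|^2\ge0$ gives
\begin{align}
|a|^2\le2\,\E\langle b,h\rangle+|h-a|^2+|a-b|^2.\label{eq:square}
\end{align}
Substituting \eqref{eq:descent} and \eqref{eq:close} into \eqref{eq:square}, we
obtain
\begin{align*}
|a|^2\le\frac2\eta\E[f(v^t)-f(v^{t+1})]+\frac{L\eta\sigma^2}N
+(4\eta GL\bar\Delta)^2.
\end{align*}
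Averaging over $t=0,\dots,T-1$ proves \eqref{eq:new}, since $v^0=x^0$ and
$f(v^T)\ge f^*$. Finally, $\bar\Delta^2\le\frac1N\sum_kR_k\Delta_k^2$ by the
Cauchy--Schwarz inequality, so each term on the right of \eqref{eq:new} is at
most the corresponding term of \eqref{eq:old}.
\end{proof}

\begin{remark}
The usual argument \cite{yu} polarizes $\langle\nabla f(v^t),h\rangle$. This
produces the squared gradient at $v^t$, which makes a transfer necessary, and a
multiple of $\|h\|^2$, which cancels the curvature term only if $\eta\le1/L$.
Here the curvature term is part of $b$, where it costs as much as half a slot of
delay. Inequality \eqref{eq:square} holds for an arbitrary vector $a$, so the
gradient can be taken at the server's model from the start.
\end{remark}

\begin{remark}
With $\eta=\sqrt N/(L\sqrt T)$, the right side of \eqref{eq:new} equals
\begin{align*}
\frac{2L(f(x^0)-f^*)+\sigma^2}{\sqrt{NT}}+\frac{16G^2\bar\Delta^2N}{T}.
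\end{align*}
Once $T\ge N^3\bar\Delta^4$, this is $O(1/\sqrt{NT})$ with a constant that does
not depend on the routes.
\end{remark}

\begin{remark}
For FedEx-Sync, $\bar\Delta$ becomes $\max_k\Delta_k$. Then \eqref{eq:new} is the
bound of \cite[Remark~2]{fedex} with $16$ in place of $18$, so that bound needs
no separate argument.
\end{remark}

\section{Client Assignment and Route Design}
Guided by \eqref{eq:old}, Bian, Shen and Xu choose the assignment and the tours
for FedEx-Async so as to minimize $\sum_kR_k\Delta_k^2$. The smaller bound
\eqref{eq:new} is optimized by minimizing $\sum_kR_k\Delta_k$ instead. Their
bi-level algorithm CARD \cite{fedex} can be run with this cost function and no
other change.

The two guarantees differ most when a few clients are remote. Suppose that one
client has RTT $N\tau$ and all the others have RTT $\tau$. Then
$\bar\Delta^2<4\tau^2$, while $\frac1N\sum_kR_k\Delta_k^2\ge N\tau^2$. This
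compares upper bounds only, and we have not tested the new objective in
experiments.

\section{Conclusion}
In this paper, we have derived the convergence theorem for FedEx from the
descent inequality, one count of gradients and one nonnegative square. The
argument treats the synchronized and asynchronous algorithms together and holds
for every learning rate. It also shows that the mean round-trip time suffices to
bound the cost of indirect communication.

\end{document}
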